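\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{The order of learning in deep attention networks:\\ Sharp layer-wise thresholds at arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn each layer of a deep attention network with tied low-rank weights, in the high-dimensional Bayes-optimal setting of Troiani et al.\ (2025). From numerics at depth three, they conjectured that all layers but the last share one weak recovery threshold. We disprove this for every positive skip connection, every rank and every sequence length of at least two: learning advances as a front, from shallow to deep layers. When the attention logits contract with depth, we locate the front. Layer $l$ requires $(1+o(1))\,lpD/K$ samples, uniformly in the depth, where $pD$ is the number of weights per layer and $K$ is the dimension of a label. This law holds both for the Bayes-optimal estimator and for approximate message passing, so depth creates no computational gap at leading order. When the logits grow, the law can fail by an exponential margin. In the two-token network behind the conjecture, $D\,\mathrm{polylog}(L)$ samples suffice to learn all $L$ layers with vanishing error. For that architecture the change occurs at skip strength $(\sqrt5-1)/2$.
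\end{abstract}

\section{Introduction}

A theory of deep attention should say what each layer costs in data, and in which order the layers are learned. \citet{T25} made these questions precise. They mapped deep attention to a sequence multi-index model, and reduced its learning to finite-dimensional state evolution equations. These equations involve a conditional expectation through the whole network, and they were solved numerically for two tokens and depths two and three. The last layer was learned first. At depth three the other two layers appeared together, which the authors conjectured to be the rule at greater depth. In their experiment on text, however, the shallower layer came first, and they asked what decides the order.

We analyze these equations at arbitrary depth. The network acts on a sequence $x_0=x\in\R^{D\times M}$ of $M\ge2$ tokens by
\begin{equation}\label{eq:model}
x_l=x_{l-1}(aI_M+b\,\sigma_l)\quad(1\le l<L),\qquad
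\sigma_l=\sigma\!\left(\frac{x_{l-1}^\top W_l^\top W_lx_{l-1}}{D}\right),
\end{equation}
and outputs $\sigma_L$. The \emph{inner} layers $l<L$ have weights $W_l\in\R^{p\times D}$, and $W_L\in\R^{p_0\times D}$. The softmax $\sigma$ normalizes each column, so that each token receives a convex combination of tokens, as in standard attention. The constants $a,b$ are positive. The model of \citet{T25}, read with this convention, is $(a,b)=(c,1)$.

\paragraph{Two regimes of propagation --}
Set
\begin{equation}\label{eq:const}
\rho=a^2,\qquad \theta=a(a+b),\qquad K=rM-\tfrac12r(r-1)\quad\text{with } r=\min(p_0,M-1).
\end{equation}
After $l$ layers, the mean token has size $(a+b)^l$ and the differences between tokens have size $a^l$. Differences of logits therefore scale as $\theta^l$. We call the network \emph{contracting} if $\theta<1$ and \emph{saturating} if $\theta>1$. The model $(c,1)$ is contracting for $c<(\sqrt5-1)/2$. It is contracting for every $c>0$ if each layer is divided by $1+c$ to keep the activations bounded. The integer $K$ is the number of free coordinates of the output.

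\paragraph{Main contributions --}
Let $\alpha_l$ be the number of samples per dimension above which layer $l$ is estimated better than by chance. As in \citet{T25}, we first let $D\to\infty$, with vanishing label noise and vanishing side information.
\begin{itemize}
\item For all $a,b>0$, the thresholds of the last layer and of each fixed inner layer are bounded uniformly in $L$, whereas $\alpha_l\to\infty$ along the inner layers. This disproves the conjecture (Theorem~\ref{thm:order}).
\item For contracting networks, $\alpha_l=(1+o(1))\,pl/K$ uniformly in $L$. Message passing recovers the whole network as soon as the labels have $1+o(1)$ times as many coordinates as there are weights (Theorem~\ref{thm:front}).
\item For two tokens, rank one and $(\sqrt5-1)/2<c\le1$, the threshold $\alpha_l$ is at most polylogarithmic in $l$ (Theorem~\ref{thm:sat}).
\end{itemize}

\subsection*{Further related works}

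\paragraph{Learning attention models --}
\citet{B25} extend the framework of \citet{T25} to extensive rank and solve its single-layer case, and \citet{X26} study training dynamics in that model. \citet{D21} showed that tokens collapse in deep attention without skip connections. For such networks, \citet{K26} proves generic identifiability and computes how the sensitivity to a layer decays with its position. To our knowledge, the growth of recovery thresholds with depth has not been determined for any of these models.

\paragraph{Sequential learning in multi-index models --}
The Bayes-optimal theory comes from \citet{B19} and \citet{A18}, and the use of learned directions to unlock others is the grand staircase of \citet{T24}. The closest result to ours is that of \citet{D26}. For a sum of single-index functions with power-law coefficients and fixed noise, they find a cascade of thresholds, up to constant factors. Here the target is a composition, the hierarchy is produced by the architecture, and we find the leading constant.

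\paragraph{Fronts in message passing --}
Geometric power allocation lets message passing reach capacity in sparse superposition codes \citep{R17}, and spatial coupling plays a similar role in compressed sensing \citep{DJM13}. Those designs are engineered. Theorem~\ref{thm:front} shows that contracting attention supplies such an allocation by itself. Our proofs also adapt the cavity method \citep{Ta11}, overlap concentration by side information \citep{Ba21}, the filtering on extreme labels of \citet{CM20}, and a balancing of leverages in the spirit of \citet{F02}.

\section{Fundamental limits of learning deep attention}

\subsection{Bayes-optimal learning}
The weights $W=(W_1,\dots,W_L)$ and the inputs $x^1,\dots,x^N$ have independent standard Gaussian entries. The label $y^\mu$ is the output for $x^\mu$, plus Gaussian noise of variance $\Delta>0$ in each entry. The output is invariant under orthogonal transformations of the rows of each $W_l$. Following \citet{T25}, we break this symmetry by also observing $\sqrt\lambda\,W$ in standard Gaussian noise.

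\paragraph{Asymptotic limit --}
We take $N,D\to\infty$ with $N/D\to\alpha$ and everything else fixed. Write $P_l\in\{p,p_0\}$ for the rank of layer $l$. The Bayes overlap of that layer is
\[
q_l^{\rm Bayes}(\alpha,\lambda,\Delta)=\limsup_{D\to\infty}\Big(1-\frac{\E|W_l-\E[W_l\mid\text{data}]|^2}{P_lD}\Big),
\]
where $|\cdot|$ is the Euclidean or Frobenius norm.

\subsection{State evolution and weak recovery thresholds}
Given a \emph{profile} $v\in[0,1]^L$, put $q_l=1-v_l$ and
\[
Z_l=\sqrt{q_l}\,\xi_l+\sqrt{v_l}\,G_l\in\R^{P_l\times M},
\]
with all $\xi_l,G_l$ independent and standard Gaussian. Let $y$ be the noisy output of \eqref{eq:model} with $W_lx/\sqrt D$ replaced by $Z_l$, and define
\[
e_l(v)=P_l^{-1}\,\E\big|\E[G_l\mid y,\xi]\big|^2 .
\]
The overlaps of generalized approximate message passing (GAMP) follow the recursion
\begin{equation}\label{eq:SE}
1/v_l^{\,i+1}=1+\lambda+\alpha\,e_l(v^i)/v_l^{\,i},\qquad v^0=(1,\dots,1).
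\end{equation}
This is Lemma~2.2 and the recursion in Theorem~2.3 of \citet{T25}, based on \citet{GB23}, after a reparametrization of $\lambda$. We use that result only to interpret \eqref{eq:SE} as an algorithm, and set $q_l^{\rm GAMP}=1-\lim_iv_l^i$. The fixed points of \eqref{eq:SE} are the \emph{solutions} of
\begin{equation}\label{eq:FP}
q_l=\lambda v_l+\alpha\,e_l(v),\qquad 0<v_l<1\quad\text{for all } l .
\end{equation}

\begin{lemma}\label{lem:bayes}
Equation \eqref{eq:FP} has a least and a greatest solution $q^-(\lambda)\le q^+(\lambda)$. Moreover $q^{\rm GAMP}=q^-(\lambda)$ and $q^-(\lambda/2)\le q^{\rm Bayes}\le q^+(2\lambda)$.
\end{lemma}

For either estimator, the following limits exist by monotonicity, and they define its weak recovery thresholds:
\[
q_l(\alpha)=\lim_{\Delta\to0}\lim_{\lambda\to0}q_l(\alpha,\lambda,\Delta),\qquad
\alpha_l=\inf\{\alpha:q_l(\alpha)>0\}.
\]

\paragraph{Methodology --}
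We bound every solution of \eqref{eq:FP}. By Lemma~\ref{lem:bayes}, proved in Appendix~\ref{app:channel} without a replica formula, \emph{each theorem below holds both for GAMP and for the Bayes-optimal estimator}. The bounds also hold with the two limits exchanged.

\section{Results for deep attention models}
The parameters $a,b,M,p,p_0$ are fixed. Constants $C,\kappa>0$ may depend on them, but never on $L$.

\subsection{Layer-wise learning at any depth}

\begin{theorem}\label{thm:order}
For all $a,b>0$,
\[
\sup_{L}\alpha_L<\infty,\qquad \sup_{L>l}\alpha_l<\infty\ \text{ for each } l,\qquad
\lim_{l\to\infty}\ \inf_{L>l}\alpha_l=\infty .
\]
\end{theorem}

Thus for each $l$ there is an $l'$ such that, at every depth, layers $1,\dots,l$ and $L$ are learned strictly before all inner layers beyond $l'$. In particular, the number of distinct thresholds diverges with $L$. The proof is in Appendix~\ref{app:order}.

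\subsection{Sharp thresholds in contracting networks}

\begin{theorem}\label{thm:front}
Let $\theta<1$. For every $\varepsilon\in(0,1)$ there is an $\bar\alpha$ such that the following holds for all $\alpha\ge\bar\alpha$ and all $L$, with $n=(1-\varepsilon)K\alpha/p$.
\begin{enumerate}
\item[(i)] We have $1-q_L(\alpha)\le\rho^{2n}$, and $1-q_l(\alpha)\le\rho^{2(n-l)}$ for inner layers $l\le n$. If $L\le n$, then $q_l(\alpha)=1$ for every $l$.
\item[(ii)] We have $q_l(\alpha)=0$ whenever $K\alpha/p+C\log\alpha\le l<L$.
\end{enumerate}
Consequently, as $l\to\infty$ and uniformly in $L>l$,
\[
\frac{p\,l}{K}-C\log l\ \le\ \alpha_l\ \le\ (1+o(1))\frac{p\,l}{K}.
\]
\end{theorem}

Layers behind the front are known to exponential accuracy, and no estimator has any overlap with those ahead of it. The threshold for perfect recovery of the network is $(1+o(1))pL/K$ for both estimators. A hard phase, if there is one, has vanishing relative width.

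The constant has a simple origin. Layer $l$ moves the suitably normalized label by about $\rho^l$, so our uncertainty about it acts as a noise of size $\rho^l\sqrt{v_l}$. A layer that dominated this noise would be learned further. At a fixed point the noise is therefore shared among many well-learned layers, and the label is nearly linear in their errors. A linear observation of rank $K$ gives $\sum_lP_le_l=K$. By \eqref{eq:FP}, this means $\sum_lP_lq_l\approx K\alpha$. The same noise hides the deeper layers. Appendix~\ref{app:front} makes this argument rigorous.

\subsection{The role of the skip connection}
In a saturating network all tokens eventually attend to a single token. A deep layer then makes a discrete choice, and writes it into one digit of the label.

\begin{theorem}\label{thm:sat}
Let $M=2$, $p=p_0=1$, $\theta>1$ and $a\le b$. As $\alpha\to\infty$, we have $q_l(\alpha)\to1$ uniformly in $L$, for the last layer and for all inner layers $l\le\exp(\kappa\alpha^{1/20})$. In particular, $\alpha_l\le C(\log l)^{20}$ for $2\le l<L$.
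\end{theorem}

The proof is in Appendix~\ref{app:sat}, and we have not optimized the exponent. For the two-token, rank-one model $(c,1)$ simulated by \citet{T25}, the three theorems give
\[
\alpha_l\sim l/2\quad\text{if } 0<c<\tfrac{\sqrt5-1}2,\qquad\qquad
1\ll\alpha_l\le C(\log l)^{20}\quad\text{if } \tfrac{\sqrt5-1}2<c\le1 .
\]
At their value $c=1$, the $LD$ weights are learned to vanishing error from $O(D\log^{20}L)$ samples.

\section{Discussion and conclusions}
The large-scale order of learning in \eqref{eq:model} is set by signal propagation. Tokens draw together, later layers have less influence, and each layer is hidden by the uncertainty about earlier ones. The last layer is an exception because its indices enter the label directly. The shallow-first order that \citet{T25} saw on text thus also arises in their solvable model, although our theorems do not describe that experiment.

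The results rely on vanishing label noise, since the influence of layer $l$ is exponentially small in $l$. GAMP is analyzed with arbitrarily weak side information, not from a random start. We do not order layers at small depth, and we do not treat $a=0$ or skip strengths that grow with $L$. The exact growth of $\alpha_l$ for $\theta\ge1$ remains open.

\begin{thebibliography}{99}\small
\bibitem[Aubin et~al.(2018)]{A18} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, L.~Zdeborov\'a. The committee machine: Computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem[Barbier(2021)]{Ba21} J.~Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference}, 2021.
\bibitem[Barbier et~al.(2019)]{B19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
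\bibitem[Boncoraglio et~al.(2025)]{B25} F.~Boncoraglio, E.~Troiani, V.~Erba, L.~Zdeborov\'a. Bayes optimal learning of attention-indexed models. arXiv:2506.01582.
\bibitem[Carbery and Wright(2001)]{CW01} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem[Chen and Meka(2020)]{CM20} S.~Chen, R.~Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem[Defilippis et~al.(2026)]{D26} L.~Defilippis, F.~Krzakala, B.~Loureiro, A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.
\bibitem[Dong et~al.(2021)]{D21} Y.~Dong, J.-B.~Cordonnier, A.~Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.
\bibitem[Donoho et~al.(2013)]{DJM13} D.~Donoho, A.~Javanmard, A.~Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2013.
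\bibitem[Forster(2002)]{F02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem[Gerbelot and Berthier(2023)]{GB23} C.~Gerbelot, R.~Berthier. Graph-based approximate message passing iterations. \emph{Inf. Inference}, 2023.
\bibitem[Konda(2026)]{K26} P.~V.~Konda. Identifiability and observability of deep normalized attention. arXiv:2610.09620.
\bibitem[Payar\'o and Palomar(2009)]{PP09} M.~Payar\'o, D.~Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem[Rush et~al.(2017)]{R17} C.~Rush, A.~Greig, R.~Venkataramanan. Capacity-achieving sparse superposition codes via approximate message passing decoding. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[Talagrand(2011)]{Ta11} M.~Talagrand. \emph{Mean Field Models for Spin Glasses}. Springer, 2011.
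\bibitem[Troiani et~al.(2024)]{T24} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
\bibitem[Troiani et~al.(2025)]{T25} E.~Troiani, H.~Cui, Y.~Dandi, F.~Krzakala, L.~Zdeborov\'a. Fundamental limits of learning in sequence multi-index models and deep attention networks: High-dimensional asymptotics and sharp thresholds. arXiv:2502.00901.
\bibitem[Xu et~al.(2026)]{X26} Y.~Xu, M.~Sagitova, L.~Zdeborov\'a, F.~Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.
\end{thebibliography}

\appendix

\section{The effective channel}\label{app:channel}
From now on \emph{the last layer has index $0$}, and $\lambda\le1$. We write $\xi_{-l}=(\xi_j)_{j\ne l}$, $t=a/(a+b)=\rho/\theta$, and $\mathsf e_i$ for coordinate vectors. The symbols $O_P,o_P$ denote orders in probability.

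\subsection{Proof of Lemma~\ref{lem:bayes}}
Let $\mathsf g$ map the stacked indices $Z$ to the output. It is bounded, and its derivatives grow at most polynomially. Put $\ell(y,z)=-|y-\mathsf g(z)|^2/2\Delta$. For a matrix $0\preceq Q\preceq I$, let
\[
\omega=Q^{1/2}\xi,\quad Z=\omega+(I-Q)^{1/2}G,\quad
\gamma=\E[\nabla_z\ell(y,Z)\mid y,\omega],\quad F(Q)=\E\gamma\gamma^\top .
\]
Then $\E[\gamma\mid\omega]=0$, and Gaussian integration by parts gives $\E[Z-\omega\mid y,\omega]=(I-Q)\gamma$. Hence $\E\gamma Z^\top=F(Q)(I-Q)$, and \eqref{eq:SE} is the restriction to $Q=\diag(q_lI_{P_l})$ of
\begin{equation}\label{eq:matrix}
Q\longmapsto I-\big((1+\lambda)I+\alpha F(Q)\big)^{-1}.
\end{equation}
This map is continuous. It is also monotone: if $Q\preceq Q'$, realize $\omega'$ as $\omega$ plus an independent increment, so that $\gamma=\E[\gamma'\mid y,\omega]$. Finally, it is equivariant under $\prod_lO(P_l)$. Its iterates from $0$ and from $I$ therefore have the form $\diag(q_lI_{P_l})$, and converge to the least and the greatest of all its matrix fixed points. These increase with $\lambda$.

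It remains to show that the Bayes overlap is asymptotically a fixed point. Fix one of the intervals $[\lambda/2,\lambda]$ and $[\lambda,2\lambda]$. Let $\langle\cdot\rangle'$ be the posterior without sample $N$. Denote its mean by $\hat W'$ and its covariance by $\Sigma$, and put $Q'=\hat W'\hat W'^\top/D$. The mean squared error is $O(D)$, and its derivative in $\lambda$ is $-\E|\Sigma|^2$ \citep{PP09}. So some $\lambda_D$ in the interval has $\E|\Sigma|^2=O(D)$. At this value, independent posterior samples satisfy
\begin{equation}\label{eq:conc}
\E\big\langle|W^{(1)}W^{(2)\top}/D-Q'|^2\big\rangle'
=O\big(D^{-2}\,\E[|\Sigma|^2+|\Sigma||\hat W'|^2]\big)\to0 .
\end{equation}
Let $\langle\cdot\rangle,\hat W,Q_D$ refer to the full posterior, and let $\ell_\mu$ be the log-likelihood of sample $\mu$. The density of $\langle\cdot\rangle$ with respect to $\langle\cdot\rangle'$ is at most $\exp((|y^N|+M)^2/2\Delta)=O_P(1)$. Thus $Q_D-Q'=o_P(1)$. Pass to a subsequence on which $\lambda_D\to\lambda'$ and $Q_D$ converges in law to some $Q$.

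The gradient of the posterior density integrates to zero. With $S$ the side information, this reads
\[
(1+\lambda_D)\hat W=\sqrt{\lambda_D}\,S+D^{-1/2}\sum_\mu\langle\nabla\ell_\mu\rangle x^{\mu\top}.
\]
Multiply by $\phi(Q_D)W^\top/D$, with $\phi$ bounded and continuous, and take expectations. Since $\E[W\mid\text{data}]=\hat W$, we obtain, with $Z^N=Wx^N/\sqrt D$,
\[
(1+\lambda')\E[\phi(Q_D)Q_D]=\lambda'\E[\phi(Q_D)]I+\alpha\,\E[\phi(Q_D)\langle\nabla\ell_N\rangle Z^{N\top}]+o(1).
\]

Given the remaining data, $W$ is itself a sample from $\langle\cdot\rangle'$, and $x^N$ is independent. By \eqref{eq:conc}, the indices on $x^N$ of $W$ and of $k$ further samples converge, jointly with $Q'$, to $\omega+(I-Q)^{1/2}G^{(i)}$, $0\le i\le k$, with independent $G^{(i)}$. In the ratio $\langle\nabla\ell_N\rangle=\langle\nabla e^{\ell_N}\rangle'/\langle e^{\ell_N}\rangle'$, replace both averages by averages over these $k$ samples. The error is $O_P(k^{-1/2})$, uniformly in $D$. Hence $(Q_D,\langle\nabla\ell_N\rangle,Z^N)$ converges in law to $(Q,\gamma,Z)$. All moments are bounded, by Jensen's inequality.

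As $\phi$ is arbitrary, $(1+\lambda')Q=\lambda'I+\alpha F(Q)(I-Q)$ almost surely. So $Q$ is a fixed point of \eqref{eq:matrix} at $\lambda'$. The Bayes overlap is the expected normalized trace of a diagonal block of $Q_D$, and it increases with $\lambda$. The two choices of interval give the two bounds. \qed

\subsection{Lower and upper bounds on $e_l$}
For any $\varphi=\varphi(y,\xi)$,
\begin{equation}\label{eq:test}
P_le_l\ge2\E\langle\varphi,G_l\rangle-\E|\varphi|^2,\qquad\text{hence}\qquad
P_le_l\ge(\E\langle\varphi,G_l\rangle)^2/\E|\varphi|^2 .
\end{equation}
For a symmetric operator $\mathsf M$, we have $\E[\langle\mathsf M\xi_l,G_l\rangle\mid Z_l]=\sqrt{q_lv_l}\,(\langle Z_l,\mathsf MZ_l\rangle-\tr\mathsf M)$. Take $\varphi=\psi\,\mathsf M\xi_l$, where $\psi=\psi(y,\xi_{-l})$ and $|\psi|\le1$. At a solution $\alpha e_l\le q_l$ and $q_l>0$, so
\begin{equation}\label{eq:quad}
v_l\,\big(\E[\psi\,(\langle Z_l,\mathsf MZ_l\rangle-\tr\mathsf M)]\big)^2\le P_l|\mathsf M|^2/\alpha .
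\end{equation}
In the other direction, conditioning on more information gives
\begin{equation}\label{eq:compare}
e_l(v)\le e_l(v')\qquad\text{if } v'\le v\text{ and } v'_l=v_l .
\end{equation}

The next lemma says that uncertainty in a set $\cW$ of inner layers hides small perturbations. Consider a profile that vanishes outside $\cW$, except possibly at one inner \emph{target} layer $l$. Layers with $v_j=0$ are \emph{revealed}. Write $G=(G_j)_{j\in\cW}$. If there is no target, read $\xi_{-l}$ as $\xi$. We call the profile \emph{$\delta$-linear} if the noiseless output is a function of the revealed indices and of a vector
\[
Y'=Y^0+\sqrt\eta\,\big(\bJ G+\mathsf r(G)\big),\qquad \eta>0,
\]
with three properties:
\begin{itemize}
\item $Y'$ is a function of $Z$, and is even in $Z_l$.
\item $Y^0$ and $\bJ$ depend only on $\xi_{-l}$, and the random function $\mathsf r$ depends only on $(\xi,Z_l)$.
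\item With probability at least $1-\delta$, $\bJ$ is onto and $|\bJ^+\mathsf r|,\|\bJ^+D\mathsf r\|\le\delta/(R+\dim G)$ on a fixed ball $|g|\le R$ of Gaussian mass at least $1-\delta$. Here $\bJ^+$ is the pseudo-inverse.
\end{itemize}

\begin{lemma}\label{lem:mask}
Let $\Pi$ be the projection on the row space of $\bJ$. For a $\delta$-linear profile:
\begin{enumerate}
\item[(i)] $p\,e_j\le\E\tr\Pi_{jj}+C\delta^{1/4}$ for $j\in\cW$.
\item[(ii)] Suppose a solution $v$ dominates the profile and agrees with it at the target $l$. If $\delta\le\kappa(1+\alpha)^{-16}$ and $\lambda\le\kappa/(1+\alpha)$, then $q_l\le2\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small and that $Y'$ is observed in place of $y$. Condition on everything except $G$. On the good event, $\tau(g)=g+\bJ^+\mathsf r(g)$ is injective on the ball. By a change of variables, it maps the Gaussian measure on the ball to a measure at most $e^{C\delta}$ times the Gaussian one. So there is a standard Gaussian $G'$, independent of the conditioned variables, with $G'=\tau(G)$ outside an event of probability $C\delta$. Outside this event $|G'-G|\le\delta$, and $\mathcal O=(Y',\xi_{-l})$ equals $\mathcal O'=(Y^0+\sqrt\eta\,\bJ G',\xi_{-l})$.

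Suppose $V,V'$ have bounded fourth moments and $|V-V'|\le\delta$ outside the same event. Then
\begin{equation}\label{eq:swap}
\E|\E[V\mid\mathcal O]|^2\le\E|\E[V'\mid\mathcal O']|^2+C\delta^{1/4}.
\end{equation}
Indeed, let $\varphi$ be $\E[V\mid\mathcal O]$, set to zero where its norm exceeds $\delta^{-1/8}$. The left side is within $C\delta^{1/4}$ of $2\E\langle\varphi(\mathcal O),V\rangle-\E|\varphi(\mathcal O)|^2$. Passing to the primed variables changes this by at most $C\delta^{3/8}$, and the result is at most $\E|\E[V'\mid\mathcal O']|^2$. We may also append $\xi_l$ to both observations.

Taking $(V,V')=(G_j,G'_j)$ proves (i). Since $\mathcal O'$ is independent of $(\xi_l,G_l)$, \eqref{eq:swap} also gives
\[
e_l\le C\delta^{1/4},\qquad \E|S-I|^2\le C\delta^{1/4},\qquad\text{where } S=\E[Z_l\otimes Z_l\mid\mathcal O].
\]

For (ii) we need a bound proportional to $q=q_l$. Let $\E_0$ be the expectation under which $\xi_l$ is independent of $(Z_l,\mathcal O)$, with $G_l=(Z_l-\sqrt q\,\xi_l)/\sqrt{v_l}$. The true law has density
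\[
k=v_l^{-pM/2}\exp\big\{(2\sqrt q\langle\xi_l,Z_l\rangle-q|Z_l|^2-q|\xi_l|^2)/2v_l\big\}.
\]
For small $q$, $1/k$ is bounded in $L^2$, and $kG_l=Z_l+\sqrt q\,(Z_l\langle Z_l,\xi_l\rangle-\xi_l)+O(q)$ in $L^4$. Evenness gives $\E[Z_l\mid\mathcal O]=0$. By Bayes' formula, Jensen and Cauchy--Schwarz,
\[
p\,e_l\le\E_0\frac{|\E_0[kG_l\mid\mathcal O,\xi_l]|^2}{\E_0[k\mid\mathcal O,\xi_l]}
\le Cq\big(\|S-I\|_{L^4}^2+q\big)\le Cq(\delta^{1/16}+q).
\]
The last step interpolates between $L^2$ and $L^6$. Now \eqref{eq:FP} and \eqref{eq:compare} first give $q\le\lambda+C\alpha\delta^{1/4}$. The last display then gives $q\le\lambda+q/2$.
\end{proof}

\section{Propagation through the layers}

\subsection{A normal form}
We have $x_l=xB_l$, where $B_0=I$, $B_l=B_{l-1}(aI+b\sigma_l)$, $\sigma_l=\sigma(U_l^\top U_l)$ and $U_l=Z_lB_{l-1}$. Fix an orthogonal matrix $O$ with last column $\one/\sqrt M$. Let $E$ be the first $M-1$ columns of $I_M$. The softmax ignores constants added to a column, so for $H\in\R^{(M-1)\times(M-1)}$ and $h\in\R^{M-1}$ we may define $\fa,\fb$ by
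\[
O^\top\sigma\Big(O\begin{pmatrix}H&h\\ *&*\end{pmatrix}O^\top\Big)O=\begin{pmatrix}\fa(H,h)&\fb(H,h)\\0&1\end{pmatrix}.
\]
These functions are analytic with bounded derivatives, and $(\fa,\fb)=(H,h)/M+O(|H|^2+|h|^2)$. Also $\fa(0,h)=0$, because all columns of the softmax coincide when $H=0$.

Define the \emph{state}
\[
A_l=O^\top B_lO\,\diag\big(a^{-l}I_{M-1},(a+b)^{-l}\big)=\begin{pmatrix}X_l&\zeta_l\\0&1\end{pmatrix}.
\]
When working with $A_l$ we rename $Z_lO$ as $Z_l$, and likewise for $\xi_l,G_l$. Their laws are unchanged. For a symmetric matrix $S$ whose first $M-1$ rows are $(H,h)$, put
\[
\Psi_l(S)=\rho^{-l}\begin{pmatrix}\frac ba\,\fa(\rho^{l-1}H,\theta^{l-1}h)&(1-t)t^{l-1}\fb(\rho^{l-1}H,\theta^{l-1}h)\\0&0\end{pmatrix}.
\]
Direct substitution gives
\begin{equation}\label{eq:normal}
A_l=\Lambda_l(A_{l-1},Z_l),\qquad \Lambda_l(A,z)=A+\rho^lf_l(A,z),\qquad f_l(A,z)=A\,\Psi_l(A^\top z^\top zA).
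\end{equation}
We have $\Psi_l(0)=0$, and $D\Psi_l(0)$ is the following map, which does not depend on $l$:
\[
\Psi(S)=\begin{pmatrix}\kappa_1H&\kappa_2h\\0&0\end{pmatrix},\qquad \kappa_1=\frac{b}{a\rho M},\quad \kappa_2=\frac{1-t}{\rho M}.
\]
Since $\rho<\theta$ and $|\partial_h^2\fa(H,h)|\le C|H|$,
\begin{equation}\label{eq:psi}
\|D^2\Psi_l(S)\|\le C\theta^l(1+|S|)\qquad\text{if }\theta\le1 .
\end{equation}

The output is equivalent to the first $M-1$ rows of $U^\top U$, where $U=Z_0A_{L-1}$. Let $Y\in\R^K$ collect the entries $(i,j)$ of $U^\top U$ with $i\le r$ and $j\ge i$. Almost surely $Y$ determines the output. This is clear if $r=M-1$. Otherwise $U^\top U$ has rank $r$ and an invertible leading $r\times r$ block. We also use $T=|UE|^2$, which is a function of the output.

\begin{lemma}\label{lem:tight}
For all $a,b>0$, $\det A_l\ge1$. For independent standard Gaussian $Z_1,Z_2,\dots$, we have $\PP(\sup_l|A_l|>R)\le CR^{-\kappa}$.
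\end{lemma}

\begin{proof}
The entrywise exponential of $U_l^\top U_l$ is positive semidefinite, and $\sigma_l$ is its product with a positive diagonal matrix. So $\sigma_l$, and with it $\fa$, has nonnegative spectrum. This gives $\det A_l\ge1$.

The matrix $\bar B_l=B_l/(a+b)^l$ is column-stochastic, so $\zeta_l$ is bounded. Let $d_l$ and $\tau_l$ be the largest total variation distances between two columns of $\bar B_l$ and of $\sigma_l$. This coefficient is convex and submultiplicative. Hence
\[
d_l\le d_{l-1}\big(t+(1-t)\tau_l\big),\qquad |X_l|\le Ct^{-l}d_l\le C\exp\Big(\frac ba\sum_j\tau_j\Big).
\]
In the original coordinates, write $Z_l=\bar z\one^\top+Z^c$ with $Z^c\one=0$. The two parts are independent. Column $i$ of $\sigma_l$ is $\mathsf s(\bar z+u_i)$, where $u_i=Z^c\bar B_{l-1}\mathsf e_i$ and $\mathsf s$ is a softmax of linear forms that do not depend on $\bar z$. Each coordinate of $\mathsf s$ is log-concave with values in $(0,1)$, so its variation along any line is at most $2$. Integrating over $\bar z$ gives $\E_{\bar z}|\mathsf s(\bar z+u_i)-\mathsf s(\bar z+u_j)|\le C|u_i-u_j|$. Therefore
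\[
\E[\tau_l\mid Z_1,\dots,Z_{l-1}]\le\E_{Z^c}\min(1,C|Z^c|d_{l-1})\le\min(1-\kappa,\,Cd_{l-1}).
\]
It follows that $\E d_l$, and then $\E\tau_l$, decay exponentially. So $\PP(\sum_j\tau_j>k+1)\le\sum_{j>k}\E\tau_j\le Ce^{-\kappa k}$.
\end{proof}

In particular, $|A_l^{-1}|\le C|A_l|^{M-1}$.

\subsection{Contracting networks}
Let $\theta<1$, and put $\gamma=\max(\theta,\sqrt\rho)<1$. For $\Theta\in\{Y,T\}$, viewed as a function of $z=(z_0,\dots,z_{L-1})$, define
\[
J_l(z)=\rho^{-l}\partial_{z_l}\Theta,\qquad \cS(z_l)g=z_l^\top g+g^\top z_l,\qquad
\cL(z_0,A)S=D_A\Theta\,[A\Psi(A^\top SA)].
\]
In the last formula $\Theta$ is regarded as a polynomial in $z_0$ and the final state.

\begin{lemma}\label{lem:stable}
Let $N_l=(2+|z_l|+|z_l'|)^C$ and $\delta=\sum_l\rho^lN_l|z_l-z'_l|$. For every $R$ there is a $C_R$ with the following property. If $\sup_l|A_l(z)|\le R$, $\sum_l\rho^{l/2}N_l\le R$ and $\delta\le1/C_R$, then
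\begin{gather*}
\sup_l|A_l(z')-A_l(z)|\le C_R\delta,\qquad |J_l(z)|\le C_RN_l,\\
|J_l(z')-J_l(z)|\le C_RN_l(\delta+|z_l'-z_l|),\\
|J_l(z)-\cL(z_0,A_{L-1}(z))\cS(z_l)|\le C_R\gamma^lN_l\qquad(l\ge1).
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $f_l$ and its first two derivatives are at most $C_RN_l$ when $|A|\le R+1$. The discrete Gronwall inequality gives the first bound. For $l\ge1$ the chain rule gives
\begin{equation}\label{eq:chain}
J_l=D_A\Theta\ \prod_{j>l}\big(I+\rho^j\partial_Af_j\big)\ \partial_zf_l .
\end{equation}
The product is bounded by $C_R$, changes by at most $C_R\delta$ from $z$ to $z'$, and is within $C_R\rho^{l/2}$ of the identity. Also $|A_{l-1}-A_{L-1}|\le C_R\rho^{l/2}$, and replacing $\Psi_l$ by $\Psi$ changes $\partial_zf_l$ by at most $C_R\theta^lN_l$. The remaining bounds follow. For $l=0$ they follow from the first one.
\end{proof}

We need three facts about nondegeneracy.

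\emph{(N1) For $\Theta=T$, we have $\cL S=\langle\Gamma,S\rangle$ with $\Gamma\succeq0$ and $\tr\Gamma=2\kappa_1|z_0EXX^\top|^2$.} Differentiation gives $\Gamma=2\kappa_1AE(z_0AE)^\top(z_0AE)E^\top A^\top$, and $AE=EX$.

\emph{(N2) For $\Theta=T$ and standard Gaussian $\xi$, $\PP(|J_l(\xi)|\ge\kappa)\ge\kappa$ for all $l$ and $L$.} Let $z^*_0=z^*_l=\epsilon\,\mathsf e_1\mathsf e_1^\top$, and let the other $z_j^*$ vanish. For $l\ge1$, the $(1,1)$ entry of $J_l(z^*)$ is $4\kappa_1\epsilon^3+O(\epsilon^5)$, uniformly in $l$. For $l=0$ it is $2\epsilon$. Fix a small $\epsilon$. By Lemma~\ref{lem:stable}, half of this lower bound persists when $|\xi_j-z_j^*|\le\epsilon'$ for $j\le j_0$ and for $j=l$, and $|\xi_j|\le j$ otherwise. Here $j_0,\epsilon'$ are suitable constants. This event has probability bounded below.

\emph{(N3) Let $\Theta=Y$ and $R\ge2$, and let $A$ be a state independent of $Z_0$. Outside an event of probability $1/R$, the bounds $|A|,|Z_0|\le R$ imply $\cL\cL^*\succeq R^{-C}I_K$.} The map $\cL$ is the composition of $S\mapsto A^\top SA$ with a map $\cL_U$. The latter selects $K$ entries of $U^\top U\Psi(S)+\Psi(S)^\top U^\top U$, where $U=Z_0A$. If $U^\top U=\diag(I_r,0)$, each selected entry is a positive multiple of the same entry of $S$, so $\cL_U$ is onto. Thus $\det(\cL_U\cL_U^*)$ is a nonzero polynomial in $U$. For a fixed nonzero polynomial, the part of $\{|U|\le R^2\}$ where its modulus is at most $s$ has volume at most $R^Cs^\kappa$ \citep{CW01}. Given $A$, the density of $U$ is bounded because $\det A\ge1$. Take $s$ to be a large negative power of $R$.

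\subsection{Saturating networks}

\begin{lemma}\label{lem:sat}
Let $\theta>1$ and $s_j=\exp(-\theta^j/j^4)$. Suppose that $|A_{j-1}|\le R$ and that $j$ is large in terms of $R$. Given the earlier layers, layer $j$ is \emph{saturated} with probability at least $1-C_Rj^{-3/2}$. This means that, on the ball of radius $j^{-6}$ about $(A_{j-1},Z_j)$, $\Lambda_j$ is within $s_j^2$ in $C^1$ of
\[
(X,\zeta,z)\longmapsto\big(X,\ \zeta+(1-t)t^{j-1}Xo_j\big),
\]
where $o_j$ is constant on the ball and $|o_j|\le\sqrt M$.
\end{lemma}

\begin{proof}
Up to a constant, the logits of each column are $\theta^{j-1}OEh/\sqrt M+O(\rho^j|H|)$. Here $h=V^\top m$, with $V=Z_jEX_{j-1}$ and $m=Z_jE\zeta_{j-1}+Z_j\mathsf e_M$. The difference of two coordinates of $OEh$ is $\langle Vu,m\rangle$ for a fixed $u\ne0$. We have $\PP(|Vu|\le j^{-3/2})\le C_Rj^{-3/2}$, and $m$ contains an independent standard Gaussian vector. With the stated probability, all these differences therefore exceed $j^{-3}$ in modulus, and $|Z_j|\le\sqrt j$.

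On the ball the differences change by $O_R(j^{-5})$. Since $\rho<\theta$, one token $i$ then leads in every column by at least $\kappa\theta^jj^{-3}$. So $\fa$ and $\fb-\sqrt M(OE)^\top\mathsf e_i$, together with their derivatives in $(A,z)$, are at most $C_R^j\exp(-\kappa\theta^jj^{-3})=o(s_j^2)$.
\end{proof}

The following consequence holds for all $a,b>0$, along an infinite Gaussian sequence.

\emph{(P) Almost surely, for all large $j$, $\Lambda_j(\cdot,Z_j)$ is within $e^{-\kappa j}$ of the identity in $C^1$ on the ball of radius $j^{-6}$ about $A_{j-1}$. The products of the derivatives $D_A\Lambda_j$ converge to an invertible limit.}

For the first claim, combine Lemma~\ref{lem:tight} and Borel--Cantelli with \eqref{eq:psi} if $\theta\le1$, or with Lemma~\ref{lem:sat} if $\theta>1$. For the second, note that $D_A\Lambda_j$ is analytic in $z_j$ and is the identity at $z_j=0$. It is thus almost surely invertible.

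\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

All proofs of recovery consider a sequence of solutions with $\alpha\to\infty$, arbitrary $L$ and $\lambda$, and $\Delta\le\Delta_0$. We pass to subsequences freely. For fixed $L$, any measurable function of the output can be estimated from $y$ with an error that vanishes in probability as $\Delta\to0$. For each of the finitely many statistics used, we choose $\Delta_0$ so that this error exceeds $\epsilon/\alpha$ with probability at most $1/\alpha$. Here $\epsilon$ is the finest scale in the proof: $1$ in this appendix, $\rho^n$ in Appendix~\ref{app:front}, and $s_n$ in Appendix~\ref{app:sat}. This $\Delta_0$ does not depend on $\lambda$. We then treat these statistics as observed.

\subsection{Every fixed layer is learned}

\begin{lemma}\label{lem:fixed}
Along such a sequence, $v_l\to0$ for each fixed $l\ge0$.
\end{lemma}

\begin{proof}
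Use the original coordinates. Let $\tilde z_i$ be the projection of column $i$ of $Z_0$ on the span of the differences of its columns. Since $B_{L-1}$ maps $\one^\perp$ onto itself, the differences of the columns of $Z_0B_{L-1}$ have the same span. The output gives their inner products with every column. It therefore determines
\[
\nu=\Big|\sum_i\pi_i\tilde z_i\Big|,\qquad \pi=\bar B_{L-1}\mathsf e_1 .
\]
The probability vector $\pi$ is independent of $Z_0$, and $\nu$ is homogeneous of degree one in $Z_0$. Gaussian scaling gives $\E[e^{-\nu}(|Z_0|^2-p_0M)]=-\E[\nu e^{-\nu}]\le-\kappa$, by compactness of the simplex. Then \eqref{eq:quad} gives $v_0\to0$.

Now fix $l\ge1$. Consider the open set of $Z_0$ where the span has maximal dimension and $|\tilde z_1|>1+\max_{i>1}|\tilde z_i|$. Take a nonzero continuous function $0\le\chi\le1$ with compact support in this set, and let
\[
\psi=\chi(Z_0)\big(1-\big|\,|\tilde z_1|-\nu\big|/\epsilon\big)_+ .
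\]
If $\psi>0$, then $1-\pi_1<\epsilon$. The columns of $\bar B_{L-1}$ are convex combinations of those of $\bar B_l$, and $(\bar B_j)_{ii}\ge t^j$. Hence
\[
1-\pi_1\ge\min_i\big(1-(\bar B_l)_{1i}\big)\ge\min\big\{t^l,\ (1-t)t^{l-1}(\sigma_l)_{21}\big\}.
\]
Moreover $(\sigma_l)_{21}\ge M^{-1}\exp(-2(a+b)^{2l-2}|Z_l|^2)$. For $\epsilon$ small in terms of $l$, the event $\psi>0$ thus forces $|Z_l|^2\ge pM+1$. It follows that $\E[\psi(|Z_l|^2-pM)]\ge\E\psi$.

We bound $\E\psi$ below, uniformly in $L$. Given the past, $U_j$ has full support. If it is close to a large multiple of $\mathsf e_1(2,1,\dots,1)$, then $(\sigma_j)_{1i}\ge1-\epsilon'$ for all $i$. With positive probability this holds for all inner $j\le k$. Induction then gives $1-(\bar B_j)_{11}\le j\epsilon'$ and $1-(\bar B_j)_{1i}\le t^j+j\epsilon'$ for these $j$. Hence $1-\pi_1\le t^k+k\epsilon'$ at every depth. Taking $k$ large and $\epsilon'$ small makes $\psi\ge\chi/2$ on this event, which is independent of $Z_0$.

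Finally, $\psi$ is uniformly continuous in $(Z_0,\nu)$, and $Z_0-\xi_0=o_P(1)$. Replace $Z_0$ by $\xi_0$ in $\psi$ and apply \eqref{eq:quad}.
\end{proof}

This proves the first two claims of Theorem~\ref{thm:order}.

\subsection{Deep layers are hidden}
The state ranges over an affine space of dimension $d=M(M-1)$.

\emph{Step 1: blocks have full rank.} We claim that, for some $n_0$, the derivative of $A_n$ with respect to any $n_0$ consecutive layers among $1,\dots,n$ is almost surely onto. By analyticity it suffices to find one such point. Set the other layers to zero, and use $V_j=z_jA_{j-1}$ as variables. Then $A_n=\prod_j(I+\rho^j\Psi_j(V_j^\top V_j))$.

Choose $u_1,\dots,u_k$ so that the $u_iu_i^\top$ span the symmetric matrices, and let $\mathfrak p$ be the range of $\Psi$. A \emph{probe} consists of $k$ layers with $V=\epsilon\,\mathsf e_1u_i^\top$, $i\le k$. Form a block from $k+1$ probes, separated by single layers with $V=s\,\mathsf e_1u_i^\top$, $i\le k$. Vary the amplitudes of the probe layers one at a time, multiply the resulting derivatives by $A_n^{-1}$ on the right, normalize them, and let $\epsilon\to0$. The limits span the spaces $g_i\mathfrak pg_i^{-1}$, where
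\[
g_0=I,\qquad g_i=g_{i-1}\big(I+c_is^2\Psi(u_iu_i^\top)+O(s^4)\big),\quad c_i>0 .
\]
Take successive differences, divide by $s^2$, and let $s\to0$. The limiting vectors span $\mathfrak p+[\mathfrak p,\mathfrak p]$. This space has dimension $d$, since commutators of symmetric matrices span the antisymmetric ones. Lower semicontinuity of the rank proves the claim.

\emph{Step 2: some uncertainty persists.} Fix $\alpha$ and an integer $m>4d\alpha$. Split $\cW=\{1,\dots,n\}$, with $n=mn_0$, into $m$ blocks. Let $\Sigma_i$ be the sum of $\partial_jA_n(\xi)\,\partial_jA_n(\xi)^*$ over block $i$. By Step 1 it is almost surely positive definite. The map
\[
\beta\longmapsto\Big(d^{-1}\,\E\tr\big[\beta_i\Sigma_i\big(\textstyle\sum_k\beta_k\Sigma_k\big)^{-1}\big]\Big)_{i\le m}
\]
is a continuous self-map of the simplex that preserves every face. It is therefore onto. Choose a preimage $\beta$ of the barycenter. All its entries are positive.

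Let $v^\eta$ be the profile equal to $\eta\beta_i$ on block $i$ and to zero elsewhere. Take $Y'=A_n$, and linearize at $\xi$. This profile is $\delta$-linear with $\delta\to0$ as $\eta\to0$, uniformly in $L$. By the choice of $\beta$, $\E\tr\Pi_{jj}\le d/m$. By Lemma~\ref{lem:mask}(i), there is an $\eta_0<1/4$ such that $\alpha e_j(v^\eta)\le1/2$ for all $j\in\cW$ and $\eta\le\eta_0$.

For a solution $v$, take the largest $\eta$ with $v^\eta\le v$, and a layer $j\in\cW$ where equality holds. If $\eta\le\eta_0$, then \eqref{eq:FP} and \eqref{eq:compare} give $1=(1+\lambda)v_j+\alpha e_j(v)<1$. Thus $v\ge v^{\eta_0}$.

\emph{Step 3: this uncertainty hides layer $l$.} Take $v^\eta$ with $\eta=l^{-14}\le\eta_0$, and add the target $l$ with its variance $v_l$. Let $Y'=A_l$ and $Y^0=A_{l-1}(\xi)$. For $j$ in block $i$, let $\bJ_j=\sqrt{\beta_i}\,\partial_jA_{l-1}(\xi)$.

By (P), $\bJ$ converges to a surjective map as $l\to\infty$. For $G$ in a fixed ball, induction using (P) shows that the states move by $O_P(l^{-7})$. They thus stay in the balls of (P) for all $j\le l$. On these balls, the derivative of the composition of the layers after $j_0$ is within $Ce^{-\kappa j_0}$ of the identity, for $j_0$ large. The first $j_0$ layers are smooth. Layer $l$ itself differs from the identity by $e^{-\kappa l}=o(\sqrt\eta)$.

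Hence $\mathsf r\to0$ in $C^1$ on each ball, in probability. The profile is $\delta$-linear with $\delta\to0$, uniformly in $L>l$. Lemma~\ref{lem:mask}(ii) gives $q_l\le2\lambda$ for all large $l$, all small $\lambda$ and all $\Delta$. As $\alpha$ was arbitrary, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:front}}\label{app:front}

\subsection{Recovery behind the front}
Put $w_l=\rho^l\sqrt{v_l}$ and $w=\max_lw_l$. We show that $w<\rho^n$ for large $\alpha$ and small $\Delta$, for any $n$ with $\min(n,L)\le(1-\varepsilon)K\alpha/p$. This gives both assertions of (i). Suppose instead that $w\ge\rho^n$ along a sequence with $\alpha\to\infty$. Lemma~\ref{lem:fixed} gives $w\to0$. Write $w=\rho^{n_*}$, so that $n_*\le n$.

\emph{Step 1: linearization.} Apply Lemma~\ref{lem:stable} on the segment from $\xi$ to $Z$. Its hypotheses hold with $R=O_P(1)$ by Lemma~\ref{lem:tight}, and $\delta=O_P((n_*+1)w)$. We have $Z_l-\xi_l=\sqrt{v_l}\,G_l+O(v_l|\xi_l|)$ and
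\[
\sum_l\rho^lv_l\le\sum_l\min(\rho^l,w^2\rho^{-l})\le Cw,\qquad \sum_{l>n_*}\rho^l\le Cw,\qquad \delta^2=o_P(w).
\]
All moments of the $N_l$ are bounded. So for $\Theta\in\{Y,T\}$,
\begin{equation}\label{eq:lin}
\frac{\Theta(Z)-\Theta(\xi)}w=\sum_{l\le n_*}\frac{w_l}wJ_l(\xi)G_l+O_P(1).
\end{equation}

\emph{Step 2: many layers share the noise.} We claim that $\Omega=\sum_{l\le n_*}(w_l/w)^2\to\infty$. Suppose that $\Omega$ stays bounded. Conditioning on $\xi$ in \eqref{eq:lin} gives $T(Z)-T(\xi)=O_P(w)$. Let $l$ attain the maximum $w$, and write $T(z_{-l},u)$ for $T$ with $z_l=u$.

Assume first that $v_l\to0$, and put $J=J_l(\xi)$. By Lemma~\ref{lem:stable},
\[
\frac{T(Z)-T(\xi)}w=\langle J,G_l\rangle+\mathcal N+o_P(1),\qquad \mathcal N=\frac{T(Z_{-l},\xi_l)-T(\xi)}w .
\]
The pair $(J,\mathcal N)$ is tight and independent of $G_l$. Take $\varphi=1_{|J|\le R}\,J\tanh((T(Z)-T(\xi))/w)$, with $R$ a large constant. Integration by parts and (N2) give
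\begin{equation}\label{eq:tanh}
\E\langle\varphi,G_l\rangle=\E\big[1_{|J|\le R}|J|^2\tanh'(\langle J,G_l\rangle+\mathcal N)\big]+o(1),
\end{equation}
which is bounded away from zero. By \eqref{eq:test} so is $e_l$, contradicting $e_l\le1/\alpha$.

Assume next that $v_l$ is bounded below. Then $l\to\infty$ by Lemma~\ref{lem:fixed}. Integrate the last bound of Lemma~\ref{lem:stable} from $z_l=0$ to $Z_l$. This gives
\[
\frac{T(Z)-T(\xi_{-l},0)}{\rho^l}=\langle\Gamma,Z_l^\top Z_l\rangle+\mathcal N+o_P(1),\qquad
\mathcal N=\frac{T(Z_{-l},0)-T(\xi_{-l},0)}{\rho^l},
\]
with $\Gamma$ evaluated at $(\xi_{-l},0)$. The pair $(\Gamma,\mathcal N)$ is tight and independent of $Z_l$. By (N1), $\Gamma\succeq0$ and $1/\tr\Gamma$ is tight. Let $\psi$ be the hyperbolic tangent of the left side. Gaussian scaling gives
\[
\E[\psi(|Z_l|^2-pM)]=\E\big[2\langle\Gamma,Z_l^\top Z_l\rangle\tanh'(\langle\Gamma,Z_l^\top Z_l\rangle+\mathcal N)\big]+o(1).
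\]
This is bounded away from zero, which contradicts \eqref{eq:quad}.

\emph{Step 3: counting.} Take $\Theta=Y$, and write the sum in \eqref{eq:lin} as $\bJ G$. Choose $m\to\infty$ with $m=o(\Omega)$. On symmetric matrices, $\E\,\cS(\xi_l)\cS(\xi_l)^*=4p\,I$. The last bound of Lemma~\ref{lem:stable} and the weighted law of large numbers give
\[
\Omega^{-1}\sum_{m\le l\le n_*}(w_l/w)^2J_lJ_l^*=4p\,\cL\cL^*+o_P(1).
\]
By (N3) and Lemma~\ref{lem:tight}, the least eigenvalue of $\bJ\bJ^*$ tends to infinity in probability. Applying $\bJ^+$ to \eqref{eq:lin} shows that we observe $\Pi G+o_P(1)$. Here $\Pi$ is a projection that depends only on $\xi$ and has rank $K$ with probability tending to one.

Use this estimate as $\varphi$ in the first inequality of \eqref{eq:test}, with its norm clipped at $R$, and sum over $l\le n_*$. Letting $R\to\infty$ after $\alpha\to\infty$ gives
\[
K-o(1)\le\sum_{l\le n_*}P_le_l\le\frac{p_0+p\min(n,L)}\alpha\le(1-\varepsilon)K+o(1).
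\]
This contradiction proves (i).

\subsection{No recovery ahead of the front}
Now put $n=\lceil K\alpha/p\rceil+1$, $R=n^{C_1}$ and $k=\lceil C_2\log n\rceil$. We choose $C_1$ large, then $C_2$ large, and assume that $\alpha$ is large. Let $\cW=\{k+1,\dots,k+n\}$ and $3k+n\le l<L$. For $\eta\le\eta_0=\rho^{2(2k+n)}$, let $v^\eta$ be the profile with
\[
v_j^\eta=\eta\rho^{-2j}\le\rho^{2k}\quad(j\in\cW),\qquad v_j^\eta=0\quad(j\notin\cW).
\]
We claim that each $v^\eta$ is $n^{-20}$-linear, and that so is $v^{\eta_0}$ with the target $l$ added.

Take $Y'=Y$ and $\bJ_j=\cL(Z_0,A_k)\cS(\xi_j)$. Let $Y^0$ be the value of $Y$ at $G=0$, with $z_l$ set to zero if $l$ is a target. Outside an event of probability $CR^{-\kappa}+Ce^{-\kappa n}$, the following hold:
\begin{itemize}
\item $|A_k|,|Z_0|\le R$; $|\xi_j|\le R$ for $j\in\cW$; and $|Z_j|\le Rj$ for the other $j>k$.
\item $\bJ\bJ^*\succeq R^{-C}I$.
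\end{itemize}
The first item uses Lemma~\ref{lem:tight}. The second uses (N3) and the Wishart bound $\sum_{j\in\cW}\xi_j^\top\xi_j\succeq I$.

On this event, and for $|G|\le R$, \eqref{eq:psi} bounds $f_j$ and its first two derivatives by $(Rj)^C$ as long as $|A|\le2R$. By induction, all later states are within $R^C\gamma^k$ of $A_k$. The products in \eqref{eq:chain} over layers after $k$ are equally close to the identity. Since $|z_j-\xi_j|\le2R\rho^k$ on $\cW$, we get $\|D\mathsf r\|\le R^C\gamma^k$ on the ball. Without a target, $\mathsf r(0)=0$. With the target,
\[
|\mathsf r(0)|\le(Rl)^C\rho^l/\sqrt{\eta_0}\le R^C\gamma^k .
\]
Our choices of $C_1$ and $C_2$ now give the claim.

The blocks $\bJ_j$ are exchangeable, so $\E\tr\Pi_{jj}\le K/n$. For a solution $v$, let $\eta=\min_{j\in\cW}\rho^{2j}v_j$, attained at $j$. If $\eta\le\eta_0$, then \eqref{eq:FP}, \eqref{eq:compare} and Lemma~\ref{lem:mask}(i) give
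\[
1=(1+\lambda)v_j+\alpha e_j(v)\le2\rho^{2k}+\frac{K\alpha}{pn}+C\alpha n^{-5}\le1-\frac1n+O(n^{-4}).
\]
This is impossible, so $v\ge v^{\eta_0}$. Lemma~\ref{lem:mask}(ii) gives $q_l\le2\lambda$ for all small $\lambda$ and all $\Delta$. This proves (ii), and the bounds on $\alpha_l$ follow by monotonicity in $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:sat}}\label{app:sat}

For $M=2$ and rank one, write $z=(g,g')$. The state consists of scalars $X\ge1$ and $|\zeta|\le1$. We have $H=g^2X^2$, $h=gX(g'+\zeta g)$ and
\begin{equation}\label{eq:two}
\fb\pm\fa=\tanh\frac{h\pm H}2,\qquad \fa(H,h)=\frac{\sinh H}{\cosh h+\cosh H}.
\end{equation}
The digit in Lemma~\ref{lem:sat} is $o_j=\sgn(g_j(g_j'+\zeta_{j-1}g_j))$. The output is equivalent to the pair $(H,h)$ of the last layer, and $T=g_0^2X_{L-1}^2$. Also $t\le1/2$.

Take a sequence with $\alpha\to\infty$. Set $s_0=1$ and
\[
n=\lceil\alpha^{1/20}\rceil,\qquad w=\max\big(s_n,\ \max_js_j\sqrt{v_j}\big).
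\]
By Lemma~\ref{lem:fixed}, $w\to0$. Let $k\ge1$ be the first index such that $k=L$, or $s_k<w$, or $\sqrt{v_k}>k^{-8}$. Then $k\le n+1$, and either $k=L$ or $k\to\infty$.

\emph{Step 1: accuracy of the state.} With probability close to one, all layers after a large constant $j_0$ are saturated and satisfy $|\xi_j|,|G_j|\le\sqrt j$. Smoothness gives $A_j(Z)-A_j(\xi)=O_P(w)$ for $j\le j_0$. For $j_0<j<k$, we have $w\le s_j$ and $|Z_j-\xi_j|\le2j^{-7}$. So Lemma~\ref{lem:sat} applies inductively. At layer $j$ the error is multiplied by at most $1+Ct^j+s_j^2$, and increased by at most $2s_j\sqrt j\,w$. Hence
\[
A_j(Z)-A_j(\xi)=O_P(w)\quad\text{uniformly in } j<k,\qquad Z_0-\xi_0=O_P(w).
\]
If $k<L$, then $s_k^2\le w$, and the remaining layers give
\[
X_{L-1}=X_{k-1}+O_P(s_k^2),\qquad
\zeta_{L-1}=\zeta_{k-1}+(1-t)X_{k-1}\sum_{k\le j<L}t^{j-1}o_j+O_P(s_k^2).
\]
The output reveals $h/H=(\zeta_{L-1}+g_0'/g_0)/X_{L-1}$. Together with $\xi_0,\dots,\xi_{k-1}$, it therefore determines $\sum_{k\le j<L}t^jo_j$ up to $O_P(w)$.

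\emph{Step 2: reading a digit.} We claim that
\begin{equation}\label{eq:digit}
v_l\le C/\alpha\qquad\text{if } k\le l<L\text{ and } w\le t^{2l}.
\end{equation}
Given the past, each digit takes either sign with probability bounded below. So with probability tending to one, either $L\le\lceil3l/2\rceil$, or both signs occur at indices in $(l,\lceil3l/2\rceil]$. In either case, since $t\le1/2$, any sign sequence that differs from the true one at an index $\le l$ has a sum at distance at least $2t^{\lceil3l/2\rceil}\gg w$ from the true sum.

The closest sequence thus gives an estimate $\psi(y,\xi_{-l})$ that equals $o_l$ with probability tending to one. With $\phi$ the Gaussian density, $\E[o_lg_lg_l']=2\E[|g_l|\phi(\zeta_{l-1}g_l)]\ge\kappa$. Now \eqref{eq:quad} gives \eqref{eq:digit}.

If $k<L$, then $w\le s_{k-1}\le t^{2k}$, and so $v_k\le C/\alpha<k^{-16}$. By the definition of $k$, either $k=L$ or $s_k<w$.

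\emph{Step 3: $w=s_n$.} Suppose that $w=s_l\sqrt{v_l}$ for some $l$. Since $s_j$ is eventually decreasing, $l<k$. Let $T_k=g_0^2X_{k-1}^2$. Then $T(Z)=T_k(Z)+o_P(w)$ and $T_k(Z)-T_k(\xi)=O_P(w)$.

Assume first that $l$ is fixed, and put $J=s_l^{-1}\partial_lT_k(\xi)$. Both $|J|$ and $1/|J|$ are tight. For $l=0$ this is immediate. For $l\ge1$ it follows from (P), since $\partial_z\Lambda_l$ is almost surely invertible by \eqref{eq:two}. On the segment from $(Z_{-l},\xi_l)$ to $Z$, the derivative $\partial_lT_k$ equals $s_lJ+o_P(1)$. Indeed, the first $j_0$ layers are smooth, and the later ones contribute a factor close to the identity. Hence
\[
(T(Z)-T_k(\xi))/w=\langle J,G_l\rangle+\mathcal N+o_P(1),
\]
with $(J,\mathcal N)$ tight and independent of $G_l$. The test in \eqref{eq:tanh} contradicts $e_l\le1/\alpha$.

Assume next that $l\to\infty$. Write $\xi_l=(g,g')$, and let $(X,\zeta)$ be the state $A_{l-1}(\xi)$. Consider the observable event
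\[
\mathcal E=\{1\le g\le2,\ \ l^{-6}\le g'+\zeta g\le2l^{-6}\}.
\]
Given the earlier layers, its probability lies between $\kappa l^{-6}$ and $Cl^{-6}$. We condition on $\mathcal E$. This changes the law of the earlier layers by a bounded density, and Lemma~\ref{lem:sat} still applies to the later ones.

The segment from $\xi_l$ to $Z_l$ has length $O_P(l^{-8})$. On it, $\theta^{l-1}h$ has order $\theta^ll^{-6}$, while $\rho^{l-1}H$ has order $\rho^l$. By \eqref{eq:two}, with probability tending to one, the value of $\fa$ in layer $l$ satisfies
\[
s_l^{1/2}\le\fa=o(1),\qquad \nabla_z\log\fa=-\theta^{l-1}gX\big((\zeta,1)+o(1)\big)
\]
on the whole segment. Moving $z_l$ from $\xi_l$ to $Z_l$ therefore changes $\log X_l$ by an amount of sign $-\sgn\langle(\zeta,1),G_l\rangle$. With probability tending to one, its size is at least $s_l^{1/2}\sqrt{v_l}\gg w$.

All other contributions to $\log T(Z)-\log T_k(\xi)$ are $O_P(w)$. For the earlier layers this follows from Step 1, because $\Lambda_l$ has a bounded derivative near the segment. For $l<j<k$, the state moves by $O_P(\sqrt{v_l})$, and $\sqrt{v_l}=w/s_l\le s_j/s_l=o(j^{-6})$. So Lemma~\ref{lem:sat} applies. The increment of $\log X$ at layer $j$ changes by $O_P(s_j^2(\sqrt{v_l}+\sqrt{jv_j}))$, and these changes sum to $o_P(w)$. The layers $j\ge k$ contribute $O_P(w^2)$.

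Use $\varphi=1_{\mathcal E}\,(\zeta,1)\sgn(T_k(\xi)-T(Z))$ in \eqref{eq:test}. This gives $e_l\ge\kappa\PP(\mathcal E)\ge\kappa n^{-6}$, which again contradicts $e_l\le1/\alpha$.

\emph{Conclusion.} We have shown that $w=s_n$ for large $\alpha$. Then \eqref{eq:digit} gives $v_l\le C/\alpha$ for all inner layers with $k\le l\le\theta^{n/2}$. For $1\le l<k$ we have $v_l\le l^{-16}$, and each fixed $v_l$ tends to zero by Lemma~\ref{lem:fixed}. Thus $\max_{0\le l\le\theta^{n/2}}v_l\to0$, which proves the theorem. \qed

\end{document}
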